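# The Opinion Laplacian and the Number of Peak Infection Times in a Networked SIR Epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which opinion networks keep the number of epidemic peaks bounded when the rates are fixed and the initial state varies. We work in the SIR–opinion model of She, Leung, Sundaram and Paré, on strongly connected graphs, with initial susceptible proportions bounded away from zero. Let $\kappa$ be the largest value of $|\mathrm{Im}\,\lambda|/(1+\mathrm{Re}\,\lambda)$ over the eigenvalues of the opinion Laplacian. Suppose that initially a share of at least $e^{-\ell}$ of all infections to date is still active. We prove that the effective reproduction number equals one at most $\kappa\ell/\pi+O(\log\ell)$ times. For almost every supercritical choice of rates this bound is sharp, and the largest number of peaks at which the reproduction number falls through one is $\kappa\ell/(2\pi)+O(\log\ell)$. The errors are $O(1)$ if the Laplacian is diagonalizable or has real spectrum. For these rates, therefore, the number of peaks is bounded if and only if the opinion Laplacian has real spectrum.

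## I. Introduction

Public concern can fade or return during an epidemic, so a falling reproduction number may rise again. When concern travels between communities, it is natural to ask what the shape of the opinion network has to do with such reversals.

In the networked SIR model without behavior, the reproduction number decreases and crosses one at most once [2]. For rank-one transmission matrices, Alutto et al. show that a weighted aggregate of the infections is unimodal [3], and they extend this to a class of behavioral feedback laws [4]. Delayed behavioral responses are known to produce repeated waves in a single population [5], [6].

The closest work is that of She, Leung, Sundaram and Paré [1]. They couple the networked SIR model to an opinion network and define an effective reproduction number $R_o(t)$ and a peak infection time. One of their simulations has $R_o=1$ twice. They give no upper bound on the number of peaks, and they leave the role of the opinion network's structure open. We know of no earlier result relating the number of peaks to that structure.

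We show that the worst-case number of peaks is governed by
$$\kappa=\max_{\lambda\in\operatorname{spec}\bar L}\frac{|\mathrm{Im}\,\lambda|}{1+\mathrm{Re}\,\lambda},\tag{1}$$
where $\bar L$ is the opinion Laplacian. Throughout, both graphs are strongly connected and the initial susceptible proportions are bounded below. Our upper bound is logarithmic in the initial share of active infections, with leading coefficient $\kappa/\pi$. It also covers nonlinear analytic responses to opinion that are monotone and nondegenerate. A matching lower bound holds under an explicit condition, which almost all supercritical rates in the model of [1] satisfy. For those rates, neither the transmission graph nor the rates themselves affect the leading coefficient.

Section II states the model and the problem. Section III proves the bounds. Section IV gives examples, and Section V concludes.

### Notation

We write $|\cdot|$ for the $\ell^1$ norm and $\mathbf 1$ for the all-ones vector. Inequalities between vectors or matrices are entrywise, and $y\gg0$ means that all entries of $y$ are positive. The spectral radius is $\rho(\cdot)$. Positive constants $c,C$ may change from line to line. They may depend on the graphs, the rates and the number $\delta$ introduced below, but never on the initial state or on time.

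## II. Modeling and Problem Formulation

There are $n\ge2$ communities, with susceptible proportions $s$, infected proportions $x$ and opinions $o$. Let $\bar L$ be the Laplacian of the weighted opinion graph, so that $\bar L\mathbf 1=0$. Put $A=\bar L+I$ and $\tilde S=\operatorname{diag}(s)$. The model is
$$\dot s=-\tilde SB(o)x,\qquad \dot x=M(s,o)x,\qquad \dot o=\mathbf 1-s-Ao,\tag{2}$$
where $M(s,o)=\tilde SB(o)-G(o)$ and $G(o)=\operatorname{diag}(\gamma_i(o))$. The matrix $B(o)$ has entries $\beta_{ij}(o)$ on the edges of the transmission graph and zeros elsewhere. The rates in [1] are
$$\beta_{ij}(o)=\beta_{ij}-(\beta_{ij}-\beta_{\min})o_i,\qquad \gamma_i(o)=\gamma_{\min}+(\gamma_i-\gamma_{\min})o_i,\tag{3}$$
with $\beta_{ij}\ge\beta_{\min}>0$ and $\gamma_i\ge\gamma_{\min}>0$. We allow a larger class.

**Assumption 1.** Both graphs are strongly connected. The rates are positive and real analytic near $[0,1]^n$. On $[0,1]^n$, each $\beta_{ij}$ is nonincreasing and each $\gamma_i$ is nondecreasing in every coordinate, and at each point some rate has a nonzero gradient.

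The rates (3) qualify unless they are all constant. In that case $R_o$ is strictly decreasing, and our upper bounds are trivial.

As in [1], let $R_o=\rho(G(o)^{-1}\tilde SB(o))$, and let $\sigma$ be the spectral abscissa of $M$. For $s\gg0$, the matrix $M$ is irreducible and Metzler. Hence $\sigma$ is a simple eigenvalue with left and right eigenvectors $p,q\gg0$, normalized by $p^\top\mathbf 1=p^\top q=1$. Moreover, $\sigma$ has the sign of $R_o-1$ [1, Lemmas 6 and 7].

**Definition 1.** A *threshold time* is a time at which $R_o=1$. Following [1], a *peak infection time* is a time $t_p>0$ such that $t\mapsto p(t_p)^\top x(t)$ increases just before $t_p$ and decreases just after it. We call it *proper* if $R_o$ passes from above one to below one at $t_p$.

The derivative of $p(t_p)^\top x(t)$ at $t_p$ is $\sigma(t_p)\,p(t_p)^\top x(t_p)$, so every peak infection time is a threshold time. Theorem 1 of [1] also asserts that every peak is proper. Example 3 shows that this can fail, so we keep the distinction.

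For $\delta\in(0,1)$ and $\ell\ge0$, consider the initial states with
$$s(0)\ge\delta\mathbf 1,\quad 0\le x(0)\le\mathbf 1-s(0),\quad o(0)\in[0,1]^n,\quad |x(0)|\ge e^{-\ell}|\mathbf 1-s(0)|>0.\tag{4}$$
The value $\ell=0$ means that nobody has recovered yet. A large $\ell$ allows a small reintroduction after an earlier outbreak.

Let $Z_\delta(\ell)$ and $P_\delta(\ell)$ be the suprema, over (4), of the numbers of threshold times and of proper peak infection times. Two proper peaks are separated by another threshold time, so
$$P_\delta(\ell)\le (Z_\delta(\ell)+1)/2.\tag{5}$$
The supremum of the number of all peak infection times lies between $P_\delta(\ell)$ and $Z_\delta(\ell)$. We address two questions:

1. For which opinion graphs do these numbers stay bounded as $\ell\to\infty$?
2. How fast do they grow otherwise?

## III. Main Results

We first compare the epidemic with a solution in which only the opinions move. This reduces the upper bound to counting zeros of functions close to exponential sums. We then construct solutions that attain the bound.

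### A. Effective Reproduction Number

Fix a solution satisfying (4). The states $s,x$ remain nonnegative, and $x$ remains nonzero. Since $e^{-At}$ is $e^{-t}$ times a stochastic matrix, $o$ remains in $[0,1]^n$. From $\dot s_i+\dot x_i=-\gamma_i(o)x_i$ and $\dot s_i\ge-C|x|s_i$ we obtain
$$\int_0^\infty|x|\,dt\le C,\qquad s(t)\ge\delta'\mathbf 1,\tag{6}$$
for a constant $\delta'>0$. Thus $z=(s,x,o)$ stays in the compact convex set $\mathcal X=[\delta',1]^n\times[0,1]^{2n}$. Near $\mathcal X$, the functions $\sigma,p,q$ are analytic.

Put $b=-\nabla_o\sigma$. The formula $d\sigma=p^\top(dM)q$ and Assumption 1 give
$$b\ge0,\qquad \mathbf 1^\top b\ge c,\qquad -C|x|\le(\nabla_s\sigma)^\top\dot s\le-c|x|.\tag{7}$$
The last inequality uses that no column of $B(o)$ is zero.

The velocity $v=\dot o$ satisfies $\dot v=-Av-\dot s$. Hence $v=v^0+w$, where
$$v^0(t)=e^{-At}v(0),\qquad w(t)=-\int_0^te^{-A(t-\tau)}\dot s(\tau)\,d\tau\ge0.$$
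In particular $|v^0(t)|\le Ce^{-t}$, and
$$\dot\sigma=(\nabla_s\sigma)^\top\dot s-b^\top w-b^\top v^0.\tag{8}$$
Only the last term can be positive.

Let $z^0(t)=(s(0),0,o^0(t))$ be the solution of (2) starting from $(s(0),0,o(0))$. It stays in $\mathcal X$ and satisfies $\dot o^0=v^0$. Write $\sigma^0(t)$ for the value of $\sigma$ along it.

The next lemma adapts the Perron-weight argument of [1], [2]. It shows that the infection cannot fall by more than a constant factor while a threshold time is still to come.

**Lemma 1.** If $T$ is a threshold time and $0\le t'\le t\le T$, then
$$|x(t')|\le C|x(t)|,\qquad |w(t)|\le C|x(t)|,\qquad |z(t)-z^0(t)|\le C(1+t)|x(t)|.$$

*Proof.* For $\tau\le T$ we have $s(\tau)\ge s(T)$. Since $v\ge v^0$, we also have $o(\tau)\le o(T)+Ce^{-\tau}\mathbf 1$. The rates are monotone and Lipschitz, so
$$M(\tau)\ge M(T)-Ce^{-\tau}\mathbf 1\mathbf 1^\top.$$
As $p(T)^\top M(T)=0$ and $p(T)\ge c\mathbf 1$, the function $y=p(T)^\top x$ satisfies $\dot y\ge-Ce^{-\tau}y$. Integration gives the first bound. The others follow from $|\dot s|\le C|x|$, the formula for $w$, and $o-o^0=\int_0^tw$. ∎

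Next we bound the number of threshold times in a short interval. The use of ascending chains of ideals for this purpose is standard; see [7].

**Lemma 2.** Every interval of length one contains at most $C$ threshold times.

*Proof.* Let $D$ denote differentiation along the vector field (2). The ring of analytic germs at any point of $\mathcal X$ is Noetherian. Near that point, therefore, some $D^r\sigma$ is an analytic combination of $\sigma,\dots,D^{r-1}\sigma$. Applying $D$ gives the same property for each larger $r$. By compactness, a single $r$ satisfies $|D^r\sigma|\le C\sum_{j<r}|D^j\sigma|$ on $\mathcal X$.

Suppose that $\sigma(t)$ has $r$ zeros in an interval $J$ of length $d\le1$. By Rolle's theorem, each $\sigma^{(j)}$ with $j<r$ vanishes somewhere in $J$. Hence $\max_J|\sigma^{(j)}|\le d\max_J|\sigma^{(r)}|$.

If $Crd<1$, these inequalities force $\sigma=0$ on $J$, and then on $[0,\infty)$ by analyticity. Lemma 1 would give $|x(t)|\ge c|x(0)|$ for all $t$, contradicting (6). ∎

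### B. Exponential Sums

For an integer $N\ge1$, let $\mathcal F$ be the space of real functions in the complex span of
$$t^je^{-\mu t},\qquad 0\le j\le\nu.$$
Here $\mu$ ranges over the nonempty sums of eigenvalues of $A$, repetitions allowed, with $\mathrm{Re}\,\mu\le N$. We take $\nu=0$ if $\bar L$ is diagonalizable, and $\nu=nN$ otherwise. By (1), every such $\mu$ satisfies
$$\mathrm{Re}\,\mu\ge1,\qquad |\mathrm{Im}\,\mu|\le\kappa\,\mathrm{Re}\,\mu.\tag{9}$$

The space $\mathcal F$ is the solution space of a linear differential equation with constant coefficients, of order $m=\dim\mathcal F$. For smooth $f$, set
$$\|f\|_t=\max_{0\le j<m}|f^{(j)}(t)|.$$
For each $t$, this is a norm on $\mathcal F$.

Decompose $\mathcal F=\bigoplus_\alpha\mathcal F_\alpha$ according to $\alpha=\mathrm{Re}\,\mu$, and write $g=\sum_\alpha g_\alpha$. Finite dimensionality and translation invariance give, for all real $t,t'$,
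$$\|g_\alpha\|_t\le C\|g\|_t,\qquad \|g_\alpha\|_{t'}\le C(1+|t'-t|)^\nu e^{-\alpha(t'-t)}\|g_\alpha\|_t.\tag{10}$$
In particular,
$$\|g\|_{t'}\le Ce^{-(t'-t)/2}\|g\|_t\qquad(t'\ge t).\tag{11}$$

We now approximate $\dot\sigma$ by an element of $\mathcal F$. An ordinary Taylor remainder would not suffice, since the retained terms can be arbitrarily small. We bound the remainder relative to those terms, in the manner of Bautin's ideal [8].

**Lemma 3.** Each $s^\circ\in[\delta,1]^n$ has a neighborhood $U$, and constants $N,t_0,C_1,c_1$, with the following property. For every solution with $s(0)\in U$, there is $g\in\mathcal F$ with $\|g\|_0\le C_1|v(0)|$ such that
$$\|\dot\sigma-g\|_t\le C_1\big(|x(t)|+e^{-t}\|g\|_t\big),\tag{12}$$
$$\dot\sigma(t)\le2\|g\|_t-c_1|x(t)|\tag{13}$$
whenever $t_0\le t\le T$ for some threshold time $T$.

*Proof.* We first approximate $\dot\sigma^0$. Treat $(s,v)$ as independent variables near $(s^\circ,0)$, and define
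$$D_0=-(Av)^\top\nabla_v,\qquad h(s,v)=D_0\big[\sigma(s,A^{-1}(\mathbf 1-s-v))\big].$$
Then $\dot\sigma^0(t)=h(s(0),v^0(t))$.

Split $\mathbb R^n$ into $A$-invariant subspaces according to the real parts of the eigenvalues, and choose linear coordinates for $v$ adapted to this splitting. Give each coordinate the corresponding real part as its weight, and add weights in monomials. The operator $D_0$ preserves weights. Group the Taylor series of $h$ in $v$ by weight, as $h=\sum_{\alpha\ge1}h_\alpha$. Each $h_\alpha$ is a polynomial in $v$ with coefficients analytic in $s$.

Work in the Noetherian local ring of analytic germs at $(s^\circ,0)$. Let $\mathcal I$ be the ideal generated by all $D_0^jh_\alpha$, and let $\mathfrak v$ be the ideal generated by the coordinates of $v$. Choose $N$ so that finitely many $D_0^jh_\alpha$ with $\alpha\le N$ generate $\mathcal I$.

For $\alpha>N$, express $h_\alpha$ in these generators and take the part of weight $\alpha$. The coefficients that remain have positive weight, so $h_\alpha\in\mathfrak v\mathcal I$.

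Put $H=\sum_{\alpha\le N}h_\alpha$. The series $\sum_{\alpha>N}h_\alpha$ converges to $h-H$ in the topology given by the powers of the maximal ideal. Ideals are closed in that topology by Krull's intersection theorem, so $h-H\in\mathfrak v\mathcal I$. This ideal is invariant under $D_0$. Thus $D_0^j(h-H)\in\mathfrak v\mathcal I$ for all $j$.

Set $g(t)=H(s(0),v^0(t))$. Then $g\in\mathcal F$, its components are $g_\alpha(t)=h_\alpha(s(0),v^0(t))$, and $\|g\|_0\le C|v(0)|$. Along $(s(0),v^0(t))$, the generators of $\mathcal I$ are derivatives of the $g_\alpha$. By (10), they are bounded by $C\|g\|_t$. For $U$ small and $t_0$ large, the ideal memberships with $j<m$ therefore give
$$\|\dot\sigma^0-g\|_t\le Ce^{-t}\|g\|_t\qquad(t\ge t_0).\tag{14}$$

We next compare $\sigma$ with $\sigma^0$. For $j\ge1$, the form of (2) gives $D^j\sigma=a_j(z)^\top x+a_j'(z)^\top v$, with $a_j,a_j'$ analytic near $\mathcal X$. Hence
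$$\sigma^{(j)}-(\sigma^0)^{(j)}=a_j(z)^\top x+a_j'(z)^\top w+\big(a_j'(z)-a_j'(z^0)\big)^\top v^0.$$
By Lemma 1, this is at most $C(1+(1+t)e^{-t})|x(t)|$ in absolute value. Together with (14), this proves (12).

For $j=1$, equations (7) and (8) give the one-sided estimate
$$\dot\sigma-\dot\sigma^0\le\big(-c+C(1+t)e^{-t}\big)|x(t)|.$$
After increasing $t_0$, this and (14) prove (13). ∎

We use the following classical bound, with the variable rotated by a right angle.

**Lemma 4** [9, Part Three, Problem 206.2]. Let $Q(t)=\sum_{j=1}^rQ_j(t)e^{\mathrm i\omega_jt}$, where $\omega_1<\dots<\omega_r$ are real and the $Q_j$ are nonzero polynomials. Counted with multiplicity, $Q$ has at most
$$\frac{(\omega_r-\omega_1)(t_2-t_1)}{2\pi}+\sum_j(1+\deg Q_j)-1$$
complex zeros in the strip $t_1\le\mathrm{Re}\,t\le t_2$.

The next lemma bounds the number of zeros in terms of the amount of decay. Its case $\kappa=0$ is related to the theorem of Roitman and Yakovenko on Fuchsian singular points with real spectrum [10].

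**Lemma 5.** There are $\eta,C>0$, depending only on $\mathcal F$, with the following property. Suppose that $0\ne g\in\mathcal F$, that $f$ is smooth and real, and that $\|f-g\|_t\le\eta\|g\|_t$ on $[t_1,t_2]$. Then the number of zeros of $f$ in $[t_1,t_2]$ is at most
$$\frac\kappa\pi\left(\log\frac{\|g\|_{t_1}}{\|g\|_{t_2}}+C\nu\log(1+t_2-t_1)\right)+C.$$

*Proof.* *Step 1: short intervals.* Given $t$, choose $j<m$ with $|g^{(j)}(t)|=\|g\|_t$. For $|t'-t|\le c$, we have $|g^{(j)}(t')|\ge\frac12\|g\|_{t'}$. If $\eta<1/2$, then $f^{(j)}$ has no zero there, so $f$ has fewer than $m$ zeros there. Thus $f$ has at most $C$ zeros per unit interval.

*Step 2: one decay rate.* We show that there is $\eta_1\in(0,1/2)$ with the following property. If $0\neq g\in\mathcal F_\alpha$ and $\|f-g\|_t\le\eta_1\|g\|_t$ on an interval $J$ of length $|J|$, then
$$\#\{t\in J:f(t)=0\}\le\kappa\alpha|J|/\pi+C.\tag{15}$$

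By equivalence of norms, every unit interval contains a point where $|g(t)|\ge c_0\|g\|_t$, for a fixed $c_0>0$. Choose such points in $J$ with successive gaps between one and three, leaving end pieces of length at most three.

We claim that, for $\eta_1$ small enough, $f$ has no more zeros between successive points than $g$ has complex zeros in the open vertical strip between them.

Suppose not. Translation and scaling give counterexamples $f_k,g_k$ on $[0,d_k]$, with $\|g_k\|_0=1$ and relative errors tending to zero. Along a subsequence, $g_k\to g_\infty$ in $\mathcal F$ and $d_k\to d$. The function $g_\infty$ does not vanish at $0$ or $d$, and each of its zeros in $(0,d)$ has some multiplicity $r<m$.

For large $k$, the derivative $f_k^{(r)}$ does not vanish near such a zero, so $f_k$ has at most $r$ zeros there. By Hurwitz's theorem, $g_k$ has $r$ complex zeros nearby. Away from the zeros of $g_\infty$, the function $f_k$ does not vanish. This contradiction proves the claim.

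Sum over the gaps and apply Lemma 4 once, to $e^{\alpha t}g(t)$ on the whole strip. By (9), its frequencies lie in $[-\kappa\alpha,\kappa\alpha]$. Step 1 handles the end pieces, and (15) follows.

*Step 3: several decay rates.* Let $g_\alpha,g_{\alpha'}$ be nonzero components with $\alpha<\alpha'$. By (10), the ratio $\chi(t)=\|g_{\alpha'}\|_t/\|g_\alpha\|_t$ satisfies
$$\chi(t')\le Ce^{-c(t'-t)}\chi(t)\qquad(t'\ge t).$$
Put $\theta=\eta_1/(2m)$. The times at which $\theta\le\chi\le1/\theta$ therefore lie in an interval of bounded length.

Remove these intervals from $[t_1,t_2]$, for all pairs of components. At most $m^2+1$ intervals remain. On each remaining interval $J$, a single component $g_\alpha$ exceeds every other in norm by a factor of at least $1/\theta$. With $\eta=\eta_1/4$, we have on $J$
$$\tfrac12\|g_\alpha\|_t\le\|g\|_t\le2\|g_\alpha\|_t,\qquad \|f-g_\alpha\|_t\le\eta_1\|g_\alpha\|_t.$$
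Thus (15) applies. If $J$ has endpoints $t<t'$, then (10) gives
$$\alpha|J|\le\log\frac{\|g\|_t}{\|g\|_{t'}}+\nu\log(1+t_2-t_1)+C.$$
On the removed intervals, both the number of zeros and the change in $\log\|g\|_t$ are bounded. Summing over $J$ proves the lemma. ∎

### C. An Upper Bound on the Number of Peak Infection Times

**Theorem 1.** Under Assumption 1, for each $\delta\in(0,1)$ there is $C$ such that
$$Z_\delta(\ell)\le\frac\kappa\pi\,\ell+C\kappa\log(1+\ell)+C\qquad(\ell\ge0).$$
If $\bar L$ is diagonalizable, the middle term can be omitted.

*Proof.* Fix a threshold time $T$. It suffices to bound the number of threshold times in $[0,T]$ independently of $T$. Let $\xi\gg0$ satisfy $\xi^\top\bar L=0$ and $\xi^\top\mathbf 1=1$, and put $K=2/\min_i\xi_i$.

*Case 1: $|o(0)|\le K|\mathbf 1-s(0)|$.* By (4), $|v(0)|\le Ce^\ell|x(0)|$. Finitely many of the neighborhoods in Lemma 3 cover $[\delta,1]^n$, so we may work in one of them.

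Take $g$ from Lemma 3 and $\eta$ from Lemma 5, and increase $t_0$ so that $C_1e^{-t_0}\le\eta/2$. By Lemma 2, we may assume $T>t_0$ and disregard $[0,t_0]$. Let $T_1$ be the first $t\in[t_0,T]$ with
$$\eta\|g\|_t\le2C_1|x(t)|,$$
and set $T_1=T$ if there is none.

If $T_1>t_0$, then (12) gives $\|\dot\sigma-g\|_t\le\eta\|g\|_t$ on $[t_0,T_1]$. Lemmas 1 and 3 give
$$\|g\|_{T_1}\ge c|x(T_1)|\ge c|x(0)|,\qquad \|g\|_{t_0}\le Ce^\ell|x(0)|.$$
Thus $\log(\|g\|_{t_0}/\|g\|_{T_1})\le\ell+C$, and (11) gives $T_1\le2\ell+C$. Lemma 5 bounds the number of zeros of $\dot\sigma$ in $[t_0,T_1]$ by the asserted expression. By Rolle's theorem, $\sigma$ has at most one more zero there.

If $T_1<T$, then for $t\in[T_1,T]$, inequality (11) and Lemma 1 give
$$\|g\|_t\le Ce^{-(t-T_1)/2}|x(T_1)|\le Ce^{-(t-T_1)/2}|x(t)|.$$
By (13), $\dot\sigma<0$ for $T_1+C\le t\le T$. Together with Lemma 2, this leaves at most $C$ threshold times in $[T_1,T]$.

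*Case 2: $|o(0)|>K|\mathbf 1-s(0)|$.* Now $|v(0)|\le C|o(0)|$, while
$$\xi^\top v(0)=\xi^\top(\mathbf 1-s(0))-\xi^\top o(0)\le-|o(0)|/K.$$
Since $e^{-\bar Lt}\to\mathbf 1\xi^\top$, there is a constant $t_0$ after which every entry of $-v^0(t)$ lies between $ce^{-t}|o(0)|$ and $Ce^{-t}|o(0)|$. Equations (7) and (8), with Lemma 1, give
$$ce^{-t}|o(0)|-C|x(t)|\le\dot\sigma(t)\le Ce^{-t}|o(0)|-c|x(t)|\qquad(t_0\le t\le T).$$
Every zero of $\dot\sigma$ in this range therefore satisfies $c\le e^t|x(t)|/|o(0)|\le C$.

For two such zeros $t<t'$, Lemma 1 yields $e^{t'-t}\le C|x(t)|/|x(t')|\le C$. All these zeros thus lie in an interval of bounded length, and $\sigma$ is strictly monotone on either side of it within $[t_0,T]$. By Lemma 2, there are at most $C$ threshold times. ∎

Taking $\kappa=0$ or $\ell=0$ gives two uniform bounds.

**Corollary 1.** Under Assumption 1, the number of peak infection times is bounded over the initial states with $s(0)\ge\delta\mathbf 1$ in each of the following cases:

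1. $\bar L$ has real spectrum, as it does for an undirected opinion graph;
2. the opinion graph is arbitrary, and nobody has recovered at time zero.

### D. Attaining the Bound

For $s^*\in(0,1)^n$, the point $(s^*,0,o^*)$ with $o^*=A^{-1}(\mathbf 1-s^*)$ is an equilibrium. Since $A^{-1}$ is stochastic, $o^*\in(0,1)^n$. We call the equilibrium *critical* if $R_o=1$ there, and write $M_*,p_*,q_*,b_*$ for the values of $M,p,q,b$ at it.

**Theorem 2.** Let Assumption 1 hold, and let $\kappa>0$. Let $u$ be an eigenvector of $\bar L$ whose eigenvalue $\lambda$ attains (1), and suppose that $u$ starts a Jordan chain of length $k+1$, where $k=0$ is always allowed. Suppose that some critical equilibrium satisfies
$$b_*^\top u\ne0.\tag{16}$$
Then, for $\delta\le\min_is_i^*$ and all large $\ell$,
$$Z_\delta(\ell)\ge\frac\kappa\pi(\ell+k\log\ell)-C,\qquad P_\delta(\ell)\ge\frac\kappa{2\pi}(\ell+k\log\ell)-C.$$

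*Proof.* After conjugating if necessary, write $1+\lambda=\alpha+\mathrm i\omega$ with $\omega=\kappa\alpha>0$. Let $u=u_0,\dots,u_k$ be the Jordan chain. By (16), $e^{(1+\lambda)t}b_*^\top e^{-At}u_j$ is a polynomial of degree exactly $j$. Some linear combination of these polynomials equals $(1+t)^k$. Taking real parts gives a real solution of $\dot\phi=-A\phi$ such that
$$b_*^\top\phi(t)=E(t)\cos\omega t,\qquad |\phi|+|\dot\phi|\le CE,\qquad E(t)=(1+t)^ke^{-\alpha t}.$$

*Choice of the initial state.* Take $\zeta>0$ small and $T$ large, and put $\epsilon=\zeta^2E(T)$. Until the last paragraph, constants are independent of $\zeta$ and $T$. Consider the initial states
$$s^*\le s(0)\le s^*+\mathbf 1/T,\qquad x(0)=\epsilon q_*,\qquad o(0)=A^{-1}(\mathbf 1-s(0))-\zeta\phi(0).$$
They satisfy the first three conditions of (4), and $v^0=\zeta A\phi$.

We have $s(t)\le s(0)$ and $o(t)\ge o^0(t)=A^{-1}(\mathbf 1-s(0))-\zeta\phi(t)$. Therefore
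$$M(t)\le M_*+C(1/T+E(t))\mathbf 1\mathbf 1^\top.$$
Integrating the resulting inequality for $p_*^\top x$ gives $|x(t)|\le C\epsilon$ on $[0,T]$. For large $T$, it follows that
$$0\le s(0)-s(T)\le C\epsilon T\,\mathbf 1\le\mathbf 1/T.$$
The continuous map $s(0)\mapsto s^*+s(0)-s(T)$ thus sends the box of initial values into itself. By Brouwer's theorem, some initial value satisfies $s(T)=s^*$. We use that solution.

*Threshold times.* On $[0,T]$ we have $(1+T-t)E(T)\le CE(t)$. Hence
$$|s(t)-s^*|+|\dot s(t)|+|w(t)|\le C(1+T-t)\epsilon\le C\zeta^2E(t).$$
Since $o=A^{-1}(\mathbf 1-s-v^0-w)$ and $\dot o=v^0+w$, we obtain
$$o=o^*-\zeta\phi+O(\zeta^2E),\qquad \dot o=-\zeta\dot\phi+O(\zeta^2E).$$
In particular, $M-M_*$ and $\dot M$ are $O(\zeta E)$. As $E$ is bounded, Taylor's formula gives
$$\sigma=\zeta E\cos\omega t+O(\zeta^2E),\qquad \dot\sigma=\zeta\frac{d}{dt}(E\cos\omega t)+O(\zeta^2E).\tag{17}$$
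For small $\zeta$, the signs of $\sigma$ alternate at the times $j\pi/\omega$. This gives at least $\lfloor\omega T/\pi\rfloor$ threshold times.

*Peaks.* At least half of these times lie in intervals where $\sin\omega t>0$. Let $t_p$ be one of those. By (17), $\cos\omega t_p=O(\zeta)$, and so
$$\dot\sigma(t_p)=-\zeta E(t_p)(\omega+O(\zeta))<0.$$
The matrices $e^{M_*t}$, $t\ge0$, are nonnegative and fix $q_*\gg0$, so they are bounded. Variation of constants gives $x(t)=\epsilon(q_*+O(\zeta))$ on $[0,T]$. Also $q(t)=q_*+O(\zeta)$.

At $t_p$ we have $p^\top M=0$ and $\dot\sigma=p^\top\dot Mq$. Consequently
$$\frac{d^2}{dt^2}\,p(t_p)^\top x(t)\Big|_{t=t_p}=p^\top\dot Mx=\epsilon\big(\dot\sigma(t_p)+O(\zeta^2E(t_p))\big)<0.$$
Thus $t_p$ is a proper peak infection time.

Finally, fix $\zeta$ and choose $T$ by $\alpha T=\ell+k\log\ell-C_2$. If the constant $C_2$ is large enough, then $|x(0)|\ge ne^{-\ell}$ for all large $\ell$, so (4) holds. Since $\omega T=\kappa\alpha T$, both bounds follow. ∎

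**Remark 1.** The peaks can also be seen with one fixed weight vector. Along the solution above,
$$\frac d{dt}p_*^\top x=p_*^\top(M-M_*)x=\epsilon\zeta E(\cos\omega t+O(\zeta)),$$
so the number of local maxima of $p_*^\top x$ satisfies the same lower bound as $P_\delta(\ell)$. The later peaks are shallow, because $E$ decays exponentially.

Condition (16) says that the opinion mode $u$ affects $R_o$ to first order. We now show that it is generic for the rates (3). Fix the two graphs, and let $\mathcal P$ be the set of parameters with
$$\beta_{ij}>\beta_{\min}>0,\qquad \gamma_i>\gamma_{\min}>0,\qquad \rho(B(0))>\gamma_{\min}.$$
The last inequality is *supercriticality*: a fully susceptible and unconcerned population has $R_o>1$.

**Proposition 1.** For each nonzero $u\in\mathbb C^n$, there is an open subset of $\mathcal P$ of full measure on which some critical equilibrium satisfies (16).

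*Proof.* Consider the equilibria $s=(1-\theta)\mathbf 1$, $o=\theta\mathbf 1$. Along them, $\sigma$ is positive at $\theta=0$, is negative at $\theta=1$, and has negative derivative in between. Its unique zero depends analytically on the parameters. So does the value of $b_*^\top u$ at that zero, where
$$b_i=p_i\Big((\gamma_i-\gamma_{\min})q_i+s_i\sum_{j:\,[B(0)]_{ij}>0}(\beta_{ij}-\beta_{\min})q_j\Big).\tag{18}$$
This value extends continuously to supercritical parameters with some $\beta_{ij}=\beta_{\min}$ or $\gamma_i=\gamma_{\min}$.

Choose $r$ with $u_r\ne0$. Take all $\beta_{ij}=\beta_{\min}$, take $\gamma_i=\gamma_{\min}$ for $i\ne r$, and take $\gamma_r>\gamma_{\min}$, with $\gamma_{\min}<\rho(B(0))$. Then $b_*^\top u=(b_*)_ru_r\ne0$. Hence $b_*^\top u$ is not identically zero on $\mathcal P$.

The open set $\mathcal P$ is connected, because $\gamma_{\min}$ ranges between zero and a positive continuous function of the other parameters, which form a convex set. The zero set of $b_*^\top u$ is therefore closed in $\mathcal P$ and has measure zero. ∎

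We can now answer both questions of Section II.

**Theorem 3.** Fix strongly connected transmission and opinion graphs, and use the rates (3). For all parameters in an open subset of $\mathcal P$ of full measure, and all sufficiently small $\delta>0$,
$$Z_\delta(\ell)=\frac\kappa\pi\,\ell+O(\log\ell),\qquad P_\delta(\ell)=\frac\kappa{2\pi}\,\ell+O(\log\ell)\qquad(\ell\to\infty).$$
The errors are $O(1)$ if $\bar L$ is diagonalizable or has real spectrum. For these parameters, the number of peak infection times, proper or not, is bounded over the initial states with $s(0)\ge\delta\mathbf 1$ if and only if $\bar L$ has real spectrum.

*Proof.* The upper bounds follow from Theorem 1 and (5). The lower bounds are trivial when $\kappa=0$. Otherwise they follow from Proposition 1 and Theorem 2 with $k=0$. Finally, $\kappa=0$ exactly when the spectrum is real. ∎

When Theorem 2 applies with $k\ge1$, the error in Theorem 3 has order exactly $\log\ell$.

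## IV. Examples

All examples use the rates (3) and unit opinion weights.

**Example 1: one-way and two-way influence.** Let the opinion graph be a directed ring of six communities. Its Laplacian is diagonalizable, with eigenvalues $1-e^{\mathrm i\pi j/3}$, so $\kappa=1/\sqrt3$.

Take any strongly connected transmission graph, with $\beta_{ij}=\beta_{\min}$ and $\rho(B(0))>\gamma_{\min}$. Let $\gamma_1>\gamma_{\min}$ and $\gamma_i=\gamma_{\min}$ for $i\neq1$, so that only one community responds to opinion. The Fourier eigenvectors have no zero entries, so (18) verifies (16). For small $\delta$,
$$P_\delta(\ell)=\frac{\ell}{2\sqrt3\,\pi}+O(1).$$
Adding the six reverse opinion edges makes the number of peaks bounded independently of $\ell$.

**Example 2: large coefficients.** The Dmitriev–Dynkin inequality, recalled in [11], gives $\kappa\le\cot(\pi/n)$. Even with unit weights, $\kappa$ can be arbitrarily large. Let each community on a ring listen to the next $d$ communities. These circulant Laplacians, studied in [11], have the eigenvalue
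$$\lambda=\sum_{j=1}^d\big(1-e^{-2\pi\mathrm ij/n}\big).$$
For $d\sim(3n^2/\pi^2)^{1/3}$, we have $\mathrm{Re}\,\lambda\to2$ and $\mathrm{Im}\,\lambda\sim(9n/\pi)^{1/3}$. Thus $\kappa$ is asymptotically at least $(n/(3\pi))^{1/3}$.

**Example 3: a peak that is not proper.** Take two communities with $\beta_{12}=\beta_{21}=\beta_{\min}=5/2$, $\gamma_{\min}=1$ and $\gamma_1=\gamma_2=3$. Consider a solution passing through the interior state
$$s=(0.8,0.8)^\top,\qquad o=(0.75,0.3)^\top,\qquad x=\epsilon(1,3)^\top.$$
There $\dot o=(-1,0.35)^\top$, and
$$M=\begin{pmatrix}-2.5&2\\2&-1.6\end{pmatrix},\qquad \dot M=\begin{pmatrix}2&0\\0&-0.7\end{pmatrix}+O(\epsilon).$$
Hence $\sigma=0$, and both $p$ and $q$ are proportional to $(4,5)^\top$. For small $\epsilon$, $p^\top\dot Mx$ has the sign of $8-10.5<0$, whereas $\dot\sigma$ has the sign of $32-17.5>0$. This is a peak infection time at which $R_o$ rises through one.

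## V. Conclusion

For strongly connected graphs, generic supercritical rates and initial susceptible proportions bounded below, the opinion Laplacian decides whether the number of peak infection times is bounded. When it is unbounded, the number $\kappa$ gives the exact leading growth of both the threshold times and the proper peaks.

These are worst-case results. The extremal solutions start near a critical equilibrium, and the additive constants are not explicit. If improper peaks are also counted, we locate the leading coefficient only between $\kappa/(2\pi)$ and $\kappa/\pi$. Determining it, and extending the count to antagonistic opinion networks, are left for future work.
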